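# Partitioning for Matrix-Matrix Multiplication with Parallel Communication: Affine Planes and the Busiest Link

Claude

*Autonomous unpublished manuscript*

**Abstract**—When fully connected processors communicate in parallel, the busiest link determines the communication time of matrix-matrix multiplication. DeFlumere, Lastovetsky and Becker found that for two processors this time is minimized by a strip or by a square in a corner. We ask what the optimal partition becomes when there are many processors. We keep their model: the three matrices are partitioned identically, data is sent directly by its owner, links are equal and independent, and latency is ignored.

For $p=q^2$ identical processors, with $q$ an odd prime power, we prove that a partition built from the affine plane of order $q$ is exactly optimal. It sends the same total volume as the usual square grid, but communicates $(q+1)/2$ times faster. For heterogeneous processors, let $\alpha_1$ be the share of the fastest. As $\alpha_1\to0$, and for sufficiently large $N\times N$ matrices, every platform has a partition that sends at most $(4/\sqrt3+o(1))\alpha_1^{3/2}N^2$ elements in each direction of each link. If many more than $\alpha_1^{-1/2}$ processors have nearly the top speed, no partition improves the constant below 2, and we give conditions under which 2 is attained. Finally, when the ratio of speeds is bounded, every partition into connected zones loses a factor $\Omega(\sqrt p)$.

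**Keywords**—Parallel Matrix Multiplication; Matrix Partitioning; Heterogeneous Computing; Link Load; Affine Planes

## I. Introduction

Data partitioning for parallel Matrix-Matrix Multiplication (MMM) is usually posed as the minimization of total communication volume. With rectangular zones this problem is NP-complete [2]. With arbitrary zones, the sum of their projections can be approximated within $2/\sqrt3$ [3]. Exact optimal shapes have been found for two processors [1] and for three [4], and three processors with parallel communication over unequal links are studied in [5]. These works describe each zone by a few rectangles.

DeFlumere, Lastovetsky and Becker [1] also consider Parallel Communication with Barrier (PCB). For three fully connected processors they define its communication time as the maximum over the three links. They propose placing the slow processors in squares along the diagonal, so that these never communicate with one another, and they extend the proposal to any number of squares that fit.

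An idle link, however, is wasted capacity. Give two slow processors squares of side $s\le2/5$ in the unit square. In opposite corners, each receives $2s-2s^2$ from the fast processor. In adjacent corners, each receives only $2s-3s^2$ from it, and no other transfer is larger. The opposite-corner placement in [1, Theorem 8.1] is therefore not optimal for parallel communication. This raises the question studied here: *which partition minimizes the load on the busiest link when there are many processors?* We know of no earlier result that determines this optimum for an unbounded number of processors.

The answer uses finite geometry, which has a history in data distribution. Karmarkar [6] proposed an architecture based on projective geometries, with balanced use of its interconnect. The closest construction to ours is the projective distribution of Sapre et al. [7], which assigns block $(i,j)$ to the line through points $i$ and $j$. They prove that its volume per processor has the optimal order for matrix-vector multiplication on identical processors. Our rule for assigning blocks is an affine, dual form of theirs. Finite planes also appear in communication-optimal algorithms for symmetric matrix computations [8]. On torus networks, Solomonik and Demmel [9] speed up MMM by using more links at once.

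This paper makes three contributions.

1. We prove a lower bound for all partitions and all speeds. We attain it exactly for an infinite family of platforms, both identical and heterogeneous.
2. We introduce a *stack* of affine planes that accommodates unequal speeds. On large platforms with enough fast processors it is asymptotically within $2/\sqrt3$ of optimal, and under further stated conditions it is asymptotically optimal.
3. We prove that a low link load requires fragmented zones. For bounded speed ratios, this separates rectangular partitions from the global optimum by an unbounded factor.

Section II gives the model and the central theorem, and Section III the lower bound. Sections IV and V treat identical and heterogeneous processors. Section VI treats connected partitions, and Section VII concludes.

## II. Theoretical Results

### A. Mathematical Model

We make the following assumptions, taken from the PCB model of [1].

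1. Matrices $A$, $B$ and $C$ are $N\times N$ and are partitioned identically among $p\ge2$ processors.
2. Processor $a$ owns a share $\alpha_a$ proportional to its speed, where $\alpha_1\ge\dots\ge\alpha_p>0$ and $\sum_a\alpha_a=1$.
3. The owner of $C[i,j]$ needs row $i$ of $A$ and column $j$ of $B$. It receives each missing element once, directly from that element's owner.
4. Each pair of processors has its own link. All links have the same bandwidth and operate simultaneously in both directions. Latency is ignored.

Computation time is fixed by the shares, so only communication time has to be minimized.

### B. Partition Metrics

We scale the matrix to the unit square. A *partition* $\varphi$ cuts the square into finitely many row bands and column bands, and assigns each resulting block to a processor. The *zone* $Z_a$ of processor $a$ has area $\alpha_a$ and need not be connected. Let $R_a,C_a\subseteq[0,1]$ be the sets of rows and columns that meet $Z_a$. Sets of measure zero are ignored. As in [1], a row or column is *clean* if one processor owns all of it, and *dirty* otherwise.

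In units of $N^2$ elements, the amount sent from $a$ to $b\ne a$ is

$$L(a,b)=|Z_a\cap(R_b\times[0,1])|+|Z_a\cap([0,1]\times C_b)|. \tag{1}$$

The communication time of $\varphi$ and the optimal time are

$$T(\varphi)=\max_{a\ne b}L(a,b),\qquad T^*=\inf_\varphi T(\varphi).$$

For a fixed partition and large $N$, rounding the cuts to whole rows and columns changes the shares and loads by $O(1/N)$.

### C. The Central Theorem

Call a sequence of platforms *crowded* if one can choose an index $k$ for each so that $\alpha_k/\alpha_1\to1$ and $k\sqrt{\alpha_1}\to\infty$. Informally, the fastest processors are far too numerous for their squares to fit along the diagonal. Any fixed mixture of processor types becomes crowded as it is scaled up.

**Theorem 2.1 (Many Processors):** *Consider a sequence of platforms with $\alpha_1\to0$.*

1. *In all cases, $T^*\le(4/\sqrt3+o(1))\,\alpha_1^{3/2}$.*
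2. *If the sequence is crowded, then $T^*\ge(2-o(1))\,\alpha_1^{3/2}$.*
3. *We have $T^*\le(2+o(1))\,\alpha_1^{3/2}$ under either of these conditions:*
   - *(i) there is an index $m$ with $m\alpha_1\to1$ and $\alpha_1+\dots+\alpha_m\le3/4$;*
   - *(ii) there are at most two speeds, and at least $1/\alpha_1$ processors have the lowest speed.*

The component theorems follow, and the proof is completed in Section V-C.

## III. A Lower Bound for Arbitrary Partitions

Dividing the total volume by the number of links is too weak on a heterogeneous platform, because many links join slow processors with little to send. We count only the traffic among the $k$ fastest.

**Theorem 3.1 (Arbitrary Partition):** *For every partition and every $2\le k\le p$, the average of $L(a,b)$ over distinct $a,b\le k$ is at least*

$$\frac{2\alpha_k\,(k\sqrt{\alpha_k}-1)}{k-1}. \tag{2}$$

*In particular, $T^*$ is at least (2).*

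*Proof:* Write $\alpha=\alpha_k$. For each $a\le k$ choose a finite union of rectangles $Y_a\subseteq Z_a$ of area $\alpha$, and let $Y$ be their union. Let $f(x)$ and $g(y)$ be the lengths of the sections of $Y$ in row $x$ and column $y$.

We have $\int_Y1/f\le1$ and $\int_Y1/g\le1$. Hölder's inequality with exponents $2,4,4$ therefore gives

$$k\alpha=\int_Y(fg)^{1/4}f^{-1/4}g^{-1/4}\le\Big(\int_Y\sqrt{fg}\Big)^{1/2}. \tag{3}$$

This step is a variant of the classical inequality for walks of length three [10].

Fix $b\le k$. Since $Y_b\subseteq R_b\times C_b$, the Cauchy–Schwarz and arithmetic-geometric mean inequalities give

$$\int_{Y_b}\sqrt{fg}\le\sqrt\alpha\,\Big(\int_{R_b}f\int_{C_b}g\Big)^{1/2}\le\frac{\sqrt\alpha}{2}\Big(\int_{R_b}f+\int_{C_b}g\Big).$$

The set $Y_b$ contributes $2\alpha$ to the last parenthesis. Each other $Y_a$ contributes at most $L(a,b)$, by (1). Summing over $b$ and using (3),

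$$k^2\alpha^2\le\frac{\sqrt\alpha}{2}\Big(2k\alpha+\sum_{a,b\le k,\ a\ne b}L(a,b)\Big).$$

Rearranging and dividing by $k(k-1)$ gives (2). ∎

The bound is positive precisely when $k$ squares of area $\alpha_k$ do not fit along the diagonal. It thus begins where the diagonal construction of [1] ends.

Because the theorem bounds an average, it also applies when the two directions share a link and the cost is $\max(L(a,b)+L(b,a))$. The lower bound then doubles, and upper bounds at most double. Our formulas for $T^*$ therefore hold in that model with a factor of two.

## IV. Identical Processors

### A. The Affine Partition

Let $q$ be an odd prime power. The plane $\mathbb F_q^2$ has $q+1$ classes of parallel lines. Call the lines in half of the classes *row lines*, and the others *column lines*. This division is the classical source of conference graphs of square order [11].

Place one processor at each point. Make one row band for each row line $\ell$ and one column band for each column line $m$, all of the same size. Assign block $(\ell,m)$ to the processor at $\ell\cap m$. We call this the *Affine* partition. It needs no rounding when $q(q+1)/2$ divides $N$.

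```
   Square grid          Affine
   1 1 2 2 3 3        1 2 3 1 3 2
   1 1 2 2 3 3        6 4 5 5 4 6
   4 4 5 5 6 6        8 9 7 9 8 7
   4 4 5 5 6 6        1 4 7 1 4 7
   7 7 8 8 9 9        8 2 5 5 8 2
   7 7 8 8 9 9        6 9 3 9 3 6
```

*Figure 1. Nine identical processors. In both partitions each processor receives 16 blocks. On the left it receives four from each of four others. On the right it receives two from each of eight.*

**Theorem 4.1 (Affine):** *For $p\ge2$ identical processors,*

$$T^*\ge\frac{2}{p(\sqrt p+1)}. \tag{4}$$

*If $p=q^2$ for an odd prime power $q$, the Affine partition attains this bound. It also minimizes the total communication volume.*

*Proof:* Inequality (4) is Theorem 3.1 with $k=p$.

A point $a$ lies on $(q+1)/2$ of the $q(q+1)/2$ row lines, and likewise for column lines. Hence $Z_a=R_a\times C_a$ with $|R_a|=|C_a|=1/q$, and its area is $1/p$.

Distinct points $a,b$ lie on exactly one line. The two processors therefore share exactly one band, of rows or of columns. That band holds a fraction $2/(q+1)$ of $Z_a$, so $L(a,b)=2/(p(q+1))$ for every pair. The average load meets (2), so the total volume is also minimal. ∎

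The square grid has $T=1/p$, which is $(q+1)/2$ times the optimum.

### B. Structure of Partitions Meeting the Bound

Equality in (4) forces a rigid algebraic structure. A *symmetric conference matrix* of order $n$ is a symmetric matrix with zero diagonal, entries $\pm1$ elsewhere, and square $(n-1)I$.

**Theorem 4.2 (Equality):** *If some partition among $p\ge2$ identical processors attains (4), then $p$ is an odd square and a symmetric conference matrix of order $p+1$ exists.*

*Proof:* Put $n=\sqrt p$. For each $b$, the inequality $|R_b||C_b|\ge1/p$ gives

$$(p-1)T\ge\sum_{a\ne b}L(a,b)=|R_b|+|C_b|-\frac2p\ge\frac2n-\frac2p=(p-1)T.$$

So every load equals $T$, and $Z_b=R_b\times C_b$ with $|R_b|=|C_b|=1/n$. Every row then meets exactly $n$ zones, so $n$ is an integer.

Two disjoint product sets cannot share both rows and columns. By (1), each pair of processors therefore shares either rows or columns, of measure $nT=2/(n(n+1))$. Set $S_{ab}=-1$ in the first case, $S_{ab}=1$ in the second, and $S_{aa}=0$. With $J$ the all-ones matrix,

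$$G_R:=(|R_a\cap R_b|)_{a,b}=\frac{nI+J-S}{n(n+1)},\qquad G_C:=(|C_a\cap C_b|)_{a,b}=\frac{nI+J+S}{n(n+1)}.$$

Each row of $G_R$ sums to $n|R_a|=1$, so $SJ=JS=0$. In particular, $p-1$ is even. Moreover,

$$(G_RG_C)_{ab}=\sum_c|Z_c\cap(R_a\times C_b)|=\frac1{n^2}.$$

Thus $(nI+J)^2-S^2=(n+1)^2J$, which simplifies to $S^2=pI-J$. Bordering $S$ with a row and a column of ones, with zero in the corner, gives the conference matrix. ∎

## V. Heterogeneous Processors

A single plane gives every processor the same area. To allow unequal areas, we superimpose several planes, so that each block has several possible owners.

**Theorem 5.1 (Stack):** *Let $q$ be an odd prime power with $q^2\alpha_1\le1$. Suppose that either*

- *(i) $\alpha_1+\dots+\alpha_{q^2}\le3/4$, or*
- *(ii) there are at most two speeds, and at least $q^2$ processors have the lowest speed.*

*Then there is a partition with $|R_b|,|C_b|\le1/q$ for all $b$, and*

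$$L(a,b)\le\frac{2(\alpha_a+q^{-3})}{q+1}\qquad(a\ne b). \tag{5}$$

Theorem 5.2 reduces this statement to an inequality about the shares, and Theorem 5.3 verifies that inequality.

### A. The Stack Technique

Take $G$ copies of $\mathbb F_q^2$, each with its row lines and column lines. Seat the processors at distinct points of these planes. Some points may stay empty.

Make equal row bands indexed by tuples $(\ell_1,\dots,\ell_G)$ of row lines, one line from each plane. Make equal column bands indexed by tuples $(m_1,\dots,m_G)$ of column lines. The *signature* of a block is

$$(\ell_1\cap m_1,\ \dots,\ \ell_G\cap m_G).$$

The block may be divided only among the processors seated at the points of its signature. The signature of a uniformly random block consists of independent uniform points.

For a set $U$ of processors, let $\alpha(U)$ be its total share. Let $u_g$ be the fraction of the points of plane $g$ occupied by $U$.

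**Theorem 5.2 (Loads):** *If a seating satisfies*

$$\alpha(U)\le1-\prod_g(1-u_g)\qquad\text{for every }U, \tag{6}$$

*then the conclusion of Theorem 5.1 holds.*

*Proof:* The right side of (6) is the area of the blocks available to at least one member of $U$. By the max-flow min-cut theorem, the area belonging to each signature can be divided among its processors so that every $a$ receives $\alpha_a$. The shares sum to one, so all the area is used. Slice all blocks with the same signature in the same proportions.

Let $b$ sit in plane $h$. It owns elements only in rows with $b\in\ell_h$ and in columns with $b\in m_h$. Hence $|R_b|,|C_b|\le1/q$.

Now fix a signature whose $h$-th point is $x$. Over the blocks with this signature, $\ell_h$ is uniform among the $(q+1)/2$ row lines through $x$, and $m_h$ is uniform among the column lines through $x$. If $x\ne b$, exactly one of these $q+1$ lines contains $b$. Therefore

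$$\Pr(b\in\ell_h)+\Pr(b\in m_h)=\begin{cases}2/(q+1)&\text{if }x\ne b,\\ 2&\text{if }x=b.\end{cases}$$

Let $e$ be the area that $a$ receives from signatures containing $b$. If $a$ also sits in plane $h$, then $e=0$. Otherwise $e\le q^{-4}$, since two points of the signature are prescribed. By (1),

$$L(a,b)\le\frac{2(\alpha_a-e)}{q+1}+2e=\frac{2(\alpha_a+qe)}{q+1},$$

which gives (5). ∎

### B. Seating the Processors

**Theorem 5.3 (Seating):** *Under the hypotheses of Theorem 5.1, some seating satisfies (6).*

*Proof:* **Case (i).** Fill the planes in order of decreasing speed. Add empty planes if necessary so that $G\ge3$, and regard empty points as having share zero. Put

$$y=q^2\alpha_{q^2+1},\qquad z=q^2\alpha_{2q^2+1},$$

where shares beyond the $p$-th are zero. Every share in plane 1 is at least $y/q^2$. The shares in plane 2 lie between $z/q^2$ and $y/q^2$. All later shares are at most $z/q^2$.

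Suppose $U$ violates (6). Write $v_g=1-u_g$ and $P=\prod_{g\ge3}v_g$. Counting the shares outside $U$ gives

$$v_1y+v_2z\le1-\alpha(U)<v_1v_2P.$$

Thus $v_1,v_2,P>0$. With $\eta=y/v_2$, we obtain

$$\eta<P\le1,\qquad z<v_1(P-\eta).$$

Also $\sum_{g\ge3}u_g\le(1-P)/P$, because $1/P\ge\prod_{g\ge3}(1+u_g)$.

Let $w$ be the total share of the members of $U$ in plane 1, and put $\mu=\min(\eta,u_2)$. Then

$$\begin{aligned}
1&<\alpha(U)+v_1v_2P\\
&\le w+u_2y+v_1\big[(1-\eta/P)(1-P)+v_2P\big]\\
&\le w+u_2y+v_1\big[(1-\eta)(1-P)+(1-u_2)P\big]\\
&\le w+u_2y+v_1(1-\mu).
\end{aligned}\tag{7}$$

We use two bounds on $w$. First, $q^2\alpha_1\le1$ gives $w\le u_1$. So (7) implies $v_1\mu<u_2y$. It follows that $\mu>0$ and that

$$v_1<\tau:=u_2y/\mu.$$

Here $\tau=y$ if $\mu=u_2$, and $\tau=u_2v_2$ if $\mu=\eta$. In both cases $\tau(1-y)\le1/4$.

Second, hypothesis (i) gives $w\le3/4-v_1y$. Since $\mu\le u_2$ and $y<v_2$, we have $1-\mu-y\ge0$. Substituting in (7),

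$$1<\tfrac34+v_1(1-\mu-y)+\tau\mu\le\tfrac34+\tau(1-y)\le1.$$

This is a contradiction.

**Case (ii).** Seat each speed in its own planes, with at most one incomplete plane per speed. If there is only one speed, regard all processors as slow.

Both sides of (6) are now affine in each $u_g$ separately. It is therefore enough to check sets $U$ that contain all or none of the processors of each plane. If $U$ contains a complete plane, the right side of (6) equals 1.

Otherwise $U$ occupies a fraction $u$ of an incomplete fast plane and a fraction $u'$ of an incomplete slow plane, where either fraction may be zero. Let $w$ be the share of its fast members, so that $w\le u$. There are at least $q^2$ slow processors, so $q^2\alpha_p\le1-w$. Hence

$$\alpha(U)=w+u'q^2\alpha_p\le w+u'(1-w)\le1-(1-u)(1-u').\qquad∎$$

This proves Theorem 5.1.

### C. Asymptotically Optimal Partitions

*Proof of Theorem 2.1:* By the prime number theorem, the largest odd prime $q\le x$ satisfies $q/x\to1$ as $x\to\infty$.

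For part 1, take the largest odd prime with $q^2\le3/(4\alpha_1)$. Theorem 5.1(i) applies, and $q^{-3}=o(\alpha_1)$. Thus

$$T^*\le(2+o(1))\frac{\alpha_1}{q}=\Big(\frac4{\sqrt3}+o(1)\Big)\alpha_1^{3/2}.$$

For part 3, take the largest odd prime with $q^2\le\min(m,1/\alpha_1)$ in case (i), or with $q^2\le1/\alpha_1$ in case (ii). Then $q^2\alpha_1\to1$, and the corresponding case of Theorem 5.1 gives the bound.

For part 2, Theorem 3.1 gives

$$T^*\ge2\alpha_k^{3/2}\Big(1-\frac1{k\sqrt{\alpha_k}}\Big)=(2-o(1))\,\alpha_1^{3/2}.\qquad∎$$

The theorem determines the optimum asymptotically on the following platforms. The ratios $r>1$ and $c$ in the second line are fixed.

| Platform | Condition used | $T^*$ is asymptotic to |
|---|---|---|
| $p$ identical processors, any $p\to\infty$ | (ii) | $2p^{-3/2}$ |
| $k$ fast and $ck$ slow processors, speed ratio $r:1$, with $1/r+1/c\le1$ | (ii) | $2\left(\dfrac{r}{(r+c)k}\right)^{3/2}$ |
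| Speeds proportional to $1,2,\dots,p$ | (i), with $m=\lfloor p/2\rfloor$ | $4\sqrt2\,p^{-3/2}$ |

The last sequence is crowded, as the choice $k=\lfloor p^{3/4}\rfloor$ shows.

If we assume only that $\alpha_1/\alpha_p$ is bounded, then part 1 of Theorem 2.1, together with Theorem 3.1 for $k=p$, gives

$$T^*=\Theta(p^{-3/2}). \tag{8}$$

### D. Exactly Optimal Partitions

The lower bound (2) is also attained on heterogeneous platforms. The following family lies between the diagonal placement of the fast processors, which corresponds to $d=1$, and the Affine partition, which corresponds to $d=q$.

**Theorem 5.4 (Exact Heterogeneous Optimum):** *Let $q$ be an odd prime power, let $k=q^2$, and let $d$ be an integer with $2\le d<q$. Suppose that $\alpha_1=\dots=\alpha_k=(d/k)^2$ and that every other share is at most $k^{-3}$. Then*

$$T^*=\frac{2\alpha_1(d-1)}{k-1}.$$

*Proof:* The lower bound is (2).

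Seat the $k$ fast processors in one plane. Make equal row bands indexed by the $d$-element subsets $D$ of row lines, and equal column bands indexed by the $d$-element subsets $E$ of column lines. If $D\cap E$ is nonempty, it is a single point, and we give block $(D,E)$ to that processor.

Each fast zone is a product of two sets of measure $d/k$, so it has the required area. Suppose $a$ and $b$ lie on a row line. They share no columns, and the fraction of the rows of $a$ that also meet $b$ is

$$\frac2{q+1}\cdot\frac{d-1}{q-1}=\frac{2(d-1)}{k-1}.$$

The case of a column line is symmetric. All loads between fast processors therefore equal the claimed value.

The unassigned blocks have area $\omega=1-d^2/q^2\ge5/k$. The rescaled slow shares $\alpha_b/\omega$ sum to one and are at most $1/(5k^2)$. Theorem 5.1(i), applied with planes of order $k$, gives a partition with these shares in which each zone meets at most $1/k$ of the rows and of the columns. Put a scaled copy of this partition in every unassigned block.

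Each slow processor now has its required area and meets at most a fraction $1/k$ of each band. It therefore receives at most $2\alpha_1/k$ from any fast processor. It sends at most twice its own share, which is at most $2k^{-3}\le2\alpha_1/k$, to any processor. Finally, $2\alpha_1/k\le2\alpha_1(d-1)/(k-1)$. ∎

## VI. Connected Partitions

The zones constructed above are scattered across the matrix. We now show that this cannot be avoided.

**Theorem 6.1 (Fragmentation):** *Suppose that $R_1,\dots,R_p$ consist of at most $M$ maximal intervals in total, and that the same holds for $C_1,\dots,C_p$. Then*

$$T(\varphi)\ge\frac{1-\alpha_1}{3M}.$$

*In particular, this holds if the zones have at most $M$ connected pieces in total.*

*Proof:* If no row is clean, the dirty rows have area 1. If some row is clean, all clean columns belong to its owner, and the dirty columns have area at least $1-\alpha_1$. By symmetry, we may assume that the dirty rows have area at least $1-\alpha_1$.

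Order the maximal row intervals by decreasing right endpoint, breaking ties arbitrarily. The *leader* of a row is the first interval that contains it. We bound separately the area held by leaders and by non-leaders.

Let $I$ be an interval of processor $a$, and consider the first row band of $I$ in which $I$ is not the leader. The leader there belongs to some $b\ne a$ and ends no earlier than $I$. So $R_b$ contains every row of $I$ in which $I$ is not the leader. The area of $Z_a$ in those rows is at most $L(a,b)\le T$. Summing over $I$, non-leaders hold area at most $MT$.

The endpoints of the intervals cut $[0,1]$ into fewer than $2M$ segments. Within a segment, the leader and the set of processors present are constant. If the segment is dirty, another processor needs all of the leader's elements of $A$ there, so their area is at most $T$. Leaders therefore hold area at most $2MT$ in dirty rows.

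Adding the two bounds gives $1-\alpha_1\le3MT$. ∎

The dependence on the number of intervals is correct up to a constant. For $p=q^2$ identical processors, with $q$ an odd prime power, take $1\le\kappa\le(q+1)/2$. Use only $\kappa$ parallel classes as row lines and $\kappa$ others as column lines. The argument of Theorem 4.1 gives $T=1/(\kappa p)$ with $M\le\kappa p$.

**Theorem 6.2 (Connected vs. Optimal):** *Let $p\to\infty$ with $\alpha_1/\alpha_p$ bounded. Every partition into connected zones has $T(\varphi)=\Omega(\sqrt p)\,T^*$. Every partition with $T(\varphi)=O(T^*)$ has $\Omega(p^{3/2})$ connected pieces, however its rows and columns are reordered.*

*Proof:* Combine Theorem 6.1 with (8). For connected zones, take $M=p$. For the second statement, note that reordering rows and columns does not change $T$. ∎

For two processors, the *push* technique of [1] gathers scattered elements into a compact shape without increasing communication time. Theorem 6.2 shows that, for many processors and this cost, no operation can always reach connected zones without increasing communication time.

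## VII. Conclusions and Future Work

Under parallel communication, many processors of comparable speed should not be given compact zones. A good partition shares a small number of rows or columns between many pairs of processors, so that their links all carry part of the traffic. Affine planes do this exactly optimally when the number of identical processors is the square of an odd prime power. Stacks of planes do it asymptotically within $2/\sqrt3$ on every crowded sequence of platforms, and asymptotically optimally under either condition of Theorem 2.1(3).

These conclusions concern the model of Section II, and we report no experiments. The separation from connected partitions relies on direct transfers over independent links. We do not claim it when data may be forwarded, or when a shared network interface is the bottleneck. A stack also has $(q(q+1)/2)^G$ row bands, so it may need a much larger matrix than the Affine partition does.

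Two questions remain open. The first is whether the constant 2 is attained on every crowded sequence, including those whose speeds differ only slightly. The second is the optimum for platforms with a few dominant processors and many slow ones, where Theorem 2.1 need not be tight.
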